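# Probability Hierarchies for Finite and Limit Identification up to "Small" Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study probabilistic identification of total recursive functions when hypotheses may err on a null set of a measure. We call a measure *testable* if nullity of a recursive set is a $\Sigma_2$ property of the programs that decide the set outside a null set. This property is necessary and sufficient for the power of limit identification to change only at the probabilities $1, 1/2, 1/3, \ldots$. For every other measure it changes infinitely often between any two of these probabilities.

We also determine the entire probability hierarchy of finite identification for every testable measure, and in particular for finitely many errors. Its thresholds are exactly $1$, $2/3$ and all real numbers in $(0,3/5]$. For an arbitrary measure, every real number in $(0,1/2]$ is a threshold.

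## Introduction

A basic problem of inductive inference is to find out when a lower probability of success lets a machine learn more. For identification in the limit ($EX$), Pitt [13] showed that the thresholds are the numbers $1/n$. For finite identification ($FIN$), where only one hypothesis is allowed, the problem is much harder. Freivalds [9] found the thresholds $n/(2n-1)$ above $1/2$, and long arguments extended the description down to $12/25$ [6, 8]. For machines that output only total programs, Ambainis [2] proved that the thresholds are well-ordered downwards, with order type $\varepsilon_0$. See [1] for a survey.

Vīksna [15] raised the problem for hypotheses that are wrong on a "small" set. He used measures to treat together finite sets [4], sets of density zero [14] and immune sets [10]. For computable measures he proposed a criterion for the validity of Pitt's law. He asked for a more general property that could replace computability, and he left finite identification up to small sets open. We obtain the following answers.

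1. Pitt's law holds for a measure if and only if the measure is testable (Corollary 8). Nothing else is assumed about the measure. This also corrects the criterion of [15].
2. For every testable measure, two different probabilities give the same power of finite identification if and only if both lie in $(3/5,2/3]$ or both lie in $(2/3,1]$ (Theorem 9).

The second result covers the classical type $FIN^*$, which allows finitely many errors. Freivalds' sequence thus survives for only three terms. From $3/5$ downwards, every decrease of probability adds power.

Finite identification with errors was studied earlier by Daley, Kalyanasundaram and Velauthapillai [7]. We could not consult the full text of that paper, and we claim no priority for the part of the $FIN^*$ hierarchy in $[3/5,1]$. General notions of tolerated error for language learning are compared in [5].

Our proofs use locking sequences [3], Freivalds' splitting argument [9] and the idea of amalgamating programs [4]. The counting on trees is related to that of Kummer [12] and Ambainis [2].

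## Main Definitions and Notation

We write $\varphi_i$ for the function computed by program $i$, $W_i$ for its domain, and $W_{i,s}$ for the part of $W_i$ enumerated in $s$ steps. The class of total recursive functions is $\mathcal R$, and $f[t]$ is the string of the first $t$ values of $f$.

As in [15], a *measure* $\mu$ is a finitely additive probability on an algebra of subsets of $\mathbf N$, invariant under the shifts $X\mapsto X+c$. A set is *null* if it is contained in a set of measure zero, and *co-null* if its complement is null. We use only that finite sets are null, that subsets and finite unions of null sets are null, and that $\mathbf N$ is not null. Our results therefore hold for every ideal with these properties.

A program $h$ is *correct* for $f$ if $\{x\mid\varphi_h(x)\downarrow=f(x)\}$ is co-null.

Machines use a fair coin. We assume that a machine makes $t$ steps on a string of length $t$, so that all probabilities concerning a finite string are computable rationals. By $M(\sigma)$ we denote the current hypothesis of $M$ on $\sigma$.

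**Definition 1.** A set $U\subseteq\mathcal R$ is in $EX^{\mu0}_p$ if some machine, on each $f\in U$, converges to a correct program with probability at least $p$. It is in $FIN^{\mu0}_p$ if this is done by a machine that outputs at most one hypothesis in each run. A number $p\in(0,1]$ is a *threshold* of one of these types if the class for $p$ differs from the class for every $q\in(p,1]$. $\diamond$

A positive limit of a decreasing sequence of thresholds is clearly a threshold.

A *weighting* is a function $\lambda$ from programs to non-negative rationals with finite support. We put $\lambda(Y)=\sum_{h\in Y}\lambda(h)$ and call $\lambda(\mathbf N)$ its *mass*.

Every $\Sigma_2$ property of $i$ has a *counter*: a recursive function $c(i,s)$, non-decreasing in $s$, that is bounded in $s$ exactly when $i$ has the property. To *search in the limit* among a decidable set of candidates means to take at stage $s$ the least pair $\langle i,b\rangle$ such that $i$ is a candidate and $c(i,s)\le b$. If some candidate has the property, the search stabilizes on such a candidate. The same works relative to an input function.

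A program $e$ *describes* a set $R$ if $\varphi_e$ has a co-null domain and agrees there with the characteristic function of $R$. For density these are the generic descriptions of [11].

**Definition 2.** A measure is *testable* if there is a $\Sigma_2$ set $S$, called a *test*, such that whenever $e$ describes a recursive set $R$,
$$e\in S\iff R\text{ is null}.$$
It is *separable* if there is a $\Sigma_2$ set $Q$ that contains every $j$ with $W_j$ null and no $j$ with $W_j$ co-null. $\diamond$

## Testable Measures

We begin with the standard examples.

**Proposition 3.** *If $\{j\mid W_j\text{ is null}\}$ is $\Sigma_2$, then the measure is testable. Density is separable but not testable.* $\diamond$

*Proof.* If $e$ describes $R$, then $R$ is null exactly when the r.e. set $\{x\mid\varphi_e(x)=1\}$ is null. This gives the first claim.

For density, let $j\in Q$ if $|W_j\cap[0,n)|\le n/2$ for almost all $n$. Next, put $x\in[2^s,2^{s+1})$ into $R_j$ when $1+|W_{j,s}|$ divides $x$. The sets $R_j$ are uniformly recursive, and $R_j$ is null exactly when $W_j$ is infinite. This property of $j$ is not $\Sigma_2$. $\diamond$

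So a measure is testable if its null sets are the finite sets, or are all finite or immune, or are the sets $X$ with $\sum_{x\in X}1/(x+1)<\infty$.

A test speaks only about recursive sets, whereas programs disagree on r.e. sets. To bridge this gap, call an r.e. set *thin* if all its recursive subsets are null.

**Lemma 4.** *Let $\mu$ be testable.*

*(a) If $R$ is recursive, $D$ is r.e. and co-null, and $R\cap D$ is thin, then $R$ is null.*

*(b) The set $\{j\mid W_j\text{ is thin}\}$ is $\Sigma_2$.*

*(c) $\mu$ is separable.* $\diamond$

*Proof.* Let $c$ be a counter for a test $S$.

(a) By the recursion theorem, let $e$ be the following program. On input $x$ it finds the least $s$ with $c(e,s)>x$ or $x\in D_s$. It outputs $1$ if $x\in R\cap D_s$, and $0$ otherwise.

If $c(e,\cdot)$ were unbounded, then $\varphi_e$ would be total and would describe a recursive subset of $R\cap D$. That set is null, so $e\in S$, a contradiction. Hence the counter is bounded and $e\in S$. For almost all $x$, the program now halts exactly when $x\in D$, and then decides whether $x\in R$. So $e$ describes a finite variant of $R$, and $R$ is null.

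(b) A *clock* is a function $t:\mathbf N\to\mathbf N\cup\{\infty\}$ for which the relation $t(x)\le s$ is decidable. Let $\psi_t(x)$ be undefined if $t(x)=\infty$. Otherwise let it be $1$ if $x\in W_{j,t(x)}$, and $0$ if not. Call $t$ *good* if $\psi_t$ is the total characteristic function of a non-null set.

Let $t_n(x)$ be the maximum of $\varphi_n(x)$ and its running time, or $\infty$ if $\varphi_n(x)$ is undefined. If some clock is good, then $W_j$ is not thin. Conversely, if $W_j$ is not thin, then some $t_n$ is good.

The recursion theorem with parameters gives programs $a_n,b_n$, computable from $j$ and $n$, such that
$$\varphi_{a_n}=\psi_{\min(u_n,t_n)},\qquad \varphi_{b_n}=\psi_{\min(u_n,u_{n+1})},$$
where
$$u_n(x)=\min\{s\mid c(a_n,s)+c(b_n,s)>x\},\qquad\min\emptyset=\infty .$$

We claim that $u_n$ is good whenever $t_n$ or $u_{n+1}$ is good. Suppose that both counters are bounded. Then $u_n(x)=\infty$ for almost all $x$. So one of $a_n,b_n$ is total and describes a non-null set, and its counter is unbounded, a contradiction.

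Thus some counter is unbounded, $u_n$ is finite everywhere, and both programs are total. The one with an unbounded counter describes a non-null subset of $\{x\mid\psi_{u_n}(x)=1\}$. This proves the claim.

By downward induction, if any $t_n$ is good, then $u_0$ is good. So $W_j$ is not thin exactly when a program for $\psi_{u_0}$, computed from $j$, is total and lies outside $S$. This is a $\Pi_2$ condition.

(c) Null r.e. sets are thin. Co-null r.e. sets are not thin, by (a) with $R=\mathbf N$. Now apply (b). $\diamond$

For a finite set $L$ of programs, let $C(L)$ be the set of inputs on which two members of $L$ halt with different values. Call $L$ *coherent* if $C(L)$ is thin. For a testable measure this is a $\Sigma_2$ property. A finite set of programs that are correct for the same function is coherent.

**Lemma 5.** *Let $\mu$ be testable. From $L$ one can compute a program $\operatorname{mer}(L)$ that is correct for $f\in\mathcal R$ whenever $L$ is coherent and contains a program correct for $f$.* $\diamond$

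*Proof.* Let $E_i$ be the set of $x$ such that $\varphi_i(x)$ is defined and some member of $L$ outputs a different value on $x$. Let $c'(i,s)$ be a counter for the thinness of $E_i$, obtained uniformly from $L$.

On input $x$, the program $\operatorname{mer}(L)$ tries $s=0,1,2,\ldots$. It looks for the least pair $\langle i,b\rangle\le x$ such that $c'(i,x)\le b$ and $\varphi_i$ halts within $s$ steps on each of $0,\ldots,x$. If this pair exists and some member of $L$ outputs $\varphi_i(x)$ on $x$ within $s$ steps, it returns that value.

Suppose that $L$ is coherent and that one of its members agrees with $f$ on the co-null r.e. set $D$. Let $E$ be the set of $x$ on which some member of $L$ outputs a value other than $f(x)$. Since $E\cap D\subseteq C(L)$, Lemma 4(a) shows that every recursive subset of $E$ is null. So $E$ is thin.

As $E_i=E$ when $\varphi_i=f$, there is a least pair $\langle i,b\rangle$ with $\varphi_i$ total and $c'(i,\cdot)\le b$. The recursive set $R=\{x\mid\varphi_i(x)\ne f(x)\}$ satisfies $R\cap D\subseteq E_i$, so it is null by Lemma 4(a).

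Let $t(x)$ be the largest running time of $\varphi_i$ on $0,\ldots,x$. For large $x$, all smaller pairs are excluded for every $s$, and $\langle i,b\rangle$ is selected for all $s\ge t(x)$. So on large $x\in D-R$ the program halts, and it can err only by halting with $s<t(x)$. In that case some member of $L$ gives a wrong value on $x$ within $t(x)$ steps. The inputs with this last property form a recursive subset of $E$, which is null. $\diamond$

## Probabilistic Behaviour of Limit Identification

**Theorem 6.** *If $\mu$ is testable, then $EX^{\mu0}_p=EX^{\mu0}_{1/n}$ for all $n\ge1$ and $p\in(1/(n+1),1/n]$.* $\diamond$

*Proof.* Let $M$ identify $f$ with probability at least $p$. Call a finite set $L$ *heavy* if $M$ converges on $f$ to a member of $L$ with probability greater than $1/(n+1)$. This is $\Sigma_2$ relative to $f$. Indeed, it says that there are $t$ and a rational $r>1/(n+1)$ such that, for every $s\ge t$, with probability at least $r$ the machine keeps a single hypothesis from $L$ on $f[t],\ldots,f[s]$.

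For $j=1,\ldots,n$, a deterministic machine $M_j$ searches in the limit for a heavy coherent set $L_j$ disjoint from the current values of $L_1,\ldots,L_{j-1}$. It outputs $\operatorname{mer}(L_j)$.

There is a finite heavy set $G$ of correct programs, and $G$ is coherent. If the first $j-1$ searches stabilize on sets disjoint from $G$, then the $j$-th search stabilizes too. There cannot be $n+1$ disjoint heavy sets. Hence some search stabilizes on a coherent set that meets $G$, and the corresponding machine succeeds by Lemma 5. Choosing $j$ at random gives success probability at least $1/n$. $\diamond$

For the converse we extract a test from any machine that raises the probability of success.

**Theorem 7.** *If $\mu$ is not testable, then $n/(ln-1)$ is a threshold of $EX^{\mu0}$ for all integers $l,n\ge2$.* $\diamond$

*Proof.* Put $m=ln-1$ and $p=n/m$. There is an infinite recursive null set $Z$, since otherwise all null r.e. sets would be finite and Proposition 3 would apply.

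Read the values $f(z)$, $z\in Z$, as codes of $m$-tuples of programs. Let $U$ consist of those $f\in\mathcal R$ for which at least $n$ of the $m$ coordinates converge along $Z$ to programs correct for $f$. Clearly $U\in EX^{\mu0}_p$. Suppose that $M$ identifies $U$ with probability $q>p$. We construct a test.

A weighting $\lambda$ is *locked* on $f$ if, for all large $t$,
$$\Pr(M(f[t])=h)\ge\lambda(h)\quad\text{for every }h.$$
In that case $M$ fails on $f$ with probability at least the $\lambda$-weight of the programs incorrect for $f$.

A *frame* $F=(\sigma,\alpha,V)$ consists of a string, a tuple of at most $m$ programs and an infinite recursive set. Let $[F]$ be the set of total functions $f$ that extend $\sigma$ and obey two rules for $x\ge|\sigma|$: if $x\notin Z$, then $f(x)\in V$; if $x\in Z$, then $f(x)$ codes a tuple beginning with $\alpha$.

A *position* is a pair $(F,\kappa)$ such that, for every $f\in[F]$, the weighting $\kappa$ is locked on $f$ and no program in its support is correct for $f$.

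*The construction.* Fix a position with $|\alpha|\le m-n$, and distinct $a_0,\ldots,a_n\in V$. List effectively as $\lambda_0,\lambda_1,\ldots$, each infinitely often, the weightings of mass greater than $p$ whose supports are disjoint from that of $\kappa$.

Given a program $e$, we define strings $\sigma_0=\sigma,\sigma_1,\ldots$ and a tuple of programs $\pi=(\pi_1,\ldots,\pi_n)$ by the recursion theorem, uniformly in $e$. At stage $s$, with current string $\sigma_t$, look among the first $s$ strings for a proper extension $\tau$ of $\sigma_t$ such that:

1. the new values of $\tau$ obey the rules of the frame $(\sigma,\alpha\pi,V)$;
2. $\tau(x)=a_0$ for each new $x\notin Z$ on which $\varphi_e$ has output $0$ within $s$ steps;
3. $\Pr(M(\tau)=h)<\lambda_t(h)$ for some $h$.

If there is one, let the first be $\sigma_{t+1}$.

On input $x\notin Z$, the program $\pi_i$ waits for a stage after which the current string is defined at $x$, or $\varphi_e(x)$ has output $0$ or $1$. If the string is defined at $x$, it copies that value. Otherwise it outputs $a_0$ if $\varphi_e(x)=0$, and $a_i$ if $\varphi_e(x)=1$.

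Let $S$ be the $\Sigma_2$ set of those $e$ for which only finitely many strings are defined. It has two properties.

(A) *If $\{x\mid\varphi_e(x)=1\}$ is null, then $e\in S$.*

Otherwise $f=\bigcup_t\sigma_t$ is a recursive member of $[F]$. By condition 2, each $\pi_i$ agrees with $f$ outside $Z\cup\{x\mid\varphi_e(x)=1\}$, so $f\in U$. As $q>p$, some weighting of mass greater than $p$ on correct programs is locked on $f$. It occurs infinitely often in the list, contrary to condition 3.

(B) *Let $e\in S$, let $\sigma_t$ be the last string, and put $F'=(\sigma_t,\alpha\pi,V)$. Then $\kappa+\lambda_t$ is locked on every $f\in[F']$ that equals $a_0$ at all $x\ge|\sigma_t|$ with $x\notin Z$ and $\varphi_e(x)=0$.*

Indeed, long initial segments of $f$ always satisfy conditions 1 and 2, so they fail condition 3. Also $[F']\subseteq[F]$, and the two supports are disjoint.

*Preparation.* Start from the position with empty $\sigma$ and $\alpha$, with $V=\mathbf N$ and $\kappa=0$. Apply the construction with $\varphi_e$ nowhere defined. By (A) and (B), $\kappa+\lambda_t$ is locked on all of $[F']$.

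Split $V$ into more infinite recursive parts than there are programs in the support of $\kappa+\lambda_t$. For each program there is at most one part in which it takes its values on a co-null set. So for some part $V'$, the pair $((\sigma_t,\alpha\pi,V'),\kappa+\lambda_t)$ is a position. Performing this step $l-2$ times gives a position with $|\alpha|=(l-2)n$ and $\kappa(\mathbf N)\ge(l-2)p$.

*The test.* Take the set $S$ for this position. By (A), it contains all descriptions of null recursive sets. Suppose that it contains a description $e$ of a non-null recursive set $R$, and let $\sigma_t$ be the last string.

For $1\le i\le n$, let $\rho_i$ compute $a_i$ on $R$ and $a_0$ elsewhere. Let $f_i$ extend $\sigma_t$ by following $\rho_i$ outside $Z$, and by coding on $Z$ the tuple $\alpha\pi$ followed by $n-1$ copies of $\rho_i$. Both $\pi_i$ and $\rho_i$ are correct for $f_i$, so $f_i\in U$. Moreover, (B) applies to $f_i$.

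As $R$ is not null, no program is correct for two of the $f_i$. So for some $i$, the programs incorrect for $f_i$ have $\lambda_t$-weight at least $p(1-1/n)$. On this function $M$ succeeds with probability at most
$$1-(l-2)p-p(1-1/n)=p,$$
a contradiction. Thus $S$ is a test, contrary to the hypothesis. $\diamond$

**Corollary 8.** *For an arbitrary measure $\mu$ the following are equivalent:*

1. *$\mu$ is testable;*
2. *$EX^{\mu0}_p=EX^{\mu0}_{1/n}$ whenever $1/(n+1)<p\le1/n$;*
3. *$EX^{\mu0}_{2/3}=EX^{\mu0}_1$;*
4. *some interval $(1/(n+1),1/n)$ contains only finitely many thresholds of $EX^{\mu0}$.* $\diamond$

Theorems 14 and 15 of [15] assert that a computable measure satisfies statement 2 exactly when it has no sets of arbitrarily small positive measure. There, a measure is computable if a machine reading a set converges to its measure when the set is measurable, and diverges otherwise. Corollary 8 shows that both assertions fail as stated.

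- Restrict density to the eventually periodic sets. To compute this measure, output the density of the first such set consistent with the data, and insert the outputs $0,1$ at each change of guess. It has arbitrarily small positive values. Its null sets are finite, so it is testable.
- Restrict density to the sets of density $0$ or $1$. To compute this measure, output alternately the current frequency and its rounding to $0$ or $1$. It has only two values, but it is not testable.

## Probabilistic Behaviour of Finite Identification

**Theorem 9.** *Let $\mu$ be testable and $0<p<q\le1$. Then $FIN^{\mu0}_p=FIN^{\mu0}_q$ if and only if $p,q\in(3/5,2/3]$ or $p,q\in(2/3,1]$. Thus the set of thresholds is*
$$(0,3/5]\cup\{2/3,1\}.\quad\diamond$$

This follows from Lemma 4(c), Lemma 10 and Theorems 12 and 13. We prove the equalities first.

**Lemma 10.** *For every measure, $FIN^{\mu0}_p=FIN^{\mu0}_1$ if $p>2/3$. For a testable measure, $FIN^{\mu0}_p=FIN^{\mu0}_{2/3}$ if $3/5<p\le2/3$.* $\diamond$

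*Proof.* Let $M$ succeed on $f$ with probability at least $p$, and let $\theta>1-p$ be rational. The *voter with quota $\theta$* waits until $M$ has produced an output with probability greater than $2\theta$. It then outputs a program that returns a value as soon as hypotheses of total probability at least $\theta$, among those seen, have returned it.

The incorrect hypotheses have probability less than $\theta$, and the correct ones seen have probability greater than $\theta$. So the voter is correct whenever it produces an output. For $p>2/3$, take $\theta=1/3$.

For $p>3/5$ we build three machines, two of which succeed. The third is the voter with quota $2/5$. The first two wait until $M$ has produced an output with probability greater than $3/5$. They scale the distribution of its outputs down to a weighting $\lambda$ of mass exactly $3/5$. Consider two searches in the limit among subsets of its support:

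- the first is for a coherent $L_1$ with $\lambda(L_1)>1/5$;
- the second is for a coherent $L_2$ such that either $\lambda(L_2)>2/5$, or $\lambda(L_2)>1/5$ and $L_2$ is disjoint from the current $L_1$.

Machine $i\in\{1,2\}$ outputs a program that, on input $x$, runs the searches to stage $x$ and applies $\operatorname{mer}(L_i)$ to $x$. By Lemma 5, this program is correct if the $i$-th search stabilizes on a coherent set containing a correct program.

Let $G$ be the set of correct programs in the support. It is coherent, and $\lambda(G)>1/5$. If $\lambda(G)>2/5$, then both searches stabilize on sets that meet $G$.

If $\lambda(G)\le2/5$, then $M$ produces an output with probability at least $p+1/5>4/5$, so the voter succeeds. The first search stabilizes. If $L_1$ misses $G$, the second search stabilizes too. Then $L_2$ meets $G$, since otherwise the total mass would exceed $3/5$. In all cases two machines succeed. $\diamond$

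We now turn to the separations. Fix integers $1\le k<m$ and put $p=k/m$. An odd value $2h+1$ of a function is an *announcement* of the program $h$. Let $U_{k,m}$ consist of those $f\in\mathcal R$ that make at most $m$ announcements, at least $k$ of which compute $f$ with finitely many errors. Repetitions are counted. Outputting the $j$-th announced program for a random $j\le m$ shows that $U_{k,m}\in FIN^{\mu0}_p$.

For the rest of this section, suppose that $M$ identifies $U_{k,m}$ with probability $q>p$. Whenever this leads to a contradiction, $p$ is a threshold.

Let $K_a$ be the set of programs correct for the constant function $2a$. These sets are pairwise disjoint. Let $T$ be the forest with levels $1,\ldots,m$ that has $3k$ roots and $3k$ children at each inner node. The *path* of a node consists of the node and its ancestors.

The next lemma arranges histories of announcements so that the amount of probability spent by $M$ depends only on the level.

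**Lemma 11.** *There is a finite forest $T^+$ with the following property. From any programs $\pi_w$, $w\in T^+$, one can compute in the limit a copy of $T$ in $T^+$, rationals $0=H(0)\le H(1)\le\dots\le H(m)\le1$, and weightings $\lambda_w$, $w\in T$, such that:*

*(a) if $w$ is on level $s$, then $\lambda_w$ has mass $H(s)-H(s-1)$;*

*(b) if at least $k$ nodes $w$ on a path $P$ in $T$ satisfy $\varphi_{\pi_w}(x)=2a$ for almost all $x$, then $\sum_{w\in P}\lambda_w(K_a)>p$.* $\diamond$

*Proof.* Choose a rational $\eta>0$ with $(m+1)\eta<q-p$, and put $N=(\lfloor1/\eta\rfloor+1)^m$. Define $T^+$ like $T$, with $3kN$ in place of $3k$.

We assign a string $\sigma_w$ to each node. Take the string of its parent, or the empty string for a root, and append $2\pi_w+1$. Whenever an extension by even values is found that raises the output probability of $M$ by more than $\eta$, replace the string by that extension and restart the descendants. After its parent has settled, a string is replaced at most $1/\eta$ times. So all strings are computable in the limit.

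Let $\nu_w(h)$ be the probability that $M$ outputs $h$ after the parent's string and by the end of $\sigma_w$. Obtain $\lambda_w$ by scaling $\nu_w$ so that its mass is rounded down to a multiple of $\eta$.

The *type* of a leaf is the sequence of masses on its path. There are at most $N$ types. Working towards the roots, give each inner node a type shared by $3k$ of its children. Then choose $3k$ roots of one type. This gives a copy of $T$ whose leaves all have the same type, and that type defines $H$. The output events along a path are disjoint, so $H(m)\le1$.

In (b), extend the string at the end of $P$ by the constant value $2a$. The resulting function is in $U_{k,m}$. After that string, $M$ produces an output with probability at most $\eta$. Rounding loses at most $m\eta$. So the sum is at least $q-(m+1)\eta>p$. $\diamond$

By the recursion theorem we may choose the programs $\pi_w$ to act as follows. On input $x$, they compute the $x$-th approximation to the objects of Lemma 11. From these objects and $x$ they compute a *colouring* of $T$ by natural numbers, and $\pi_w$ outputs twice the colour of $w$. The approximation is final for almost all $x$. So it suffices to give an effective rule for colouring $T$ at time $x$, with $H$ and the $\lambda_w$ known.

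A *task* is a path $P$ together with a colour $a$. Its *score* is $\sum_{w\in P}\lambda_w(K_a)$. The task is *valid* if some $k$ nodes of $P$ have colour $a$ at almost all times. By Lemma 11(b), every valid task has score greater than $p$.

Put
$$\Delta(s)=H(s)-s/m,\qquad\text{so that }\Delta(m)\le0 .$$
The *excess* of a set $X$ of nodes is its total mass minus $|X|/m$. A *segment* $(s,t]$ is a sequence of successive nodes on levels $s+1,\ldots,t$. Its excess is $\Delta(t)-\Delta(s)$.

Call a non-empty subforest *tiled* if it is closed under ancestors and can be partitioned into chains of $k$ nodes. The nodes of a chain lie on one path but need not be successive.

The first clause of our rule is this: if some tiled subforest $X$ has excess at most $0$, take the first one and give each of its chains its own permanent colour. This yields $|X|/k$ valid tasks. As the $K_a$ are disjoint, their scores sum to at most the mass of $X$, which is at most $p|X|/k$. That is impossible. So, whatever the rule does in other cases,
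$$\text{every tiled subforest has positive excess.}\tag{1}$$
Applying this to a segment $(0,k]$ gives
$$\Delta(k)>0.\tag{2}$$

**Theorem 12.** *For an arbitrary measure, every real number in $(0,1/2]$ and every number $n/(2n-1)$ is a threshold of $FIN^{\mu0}$.* $\diamond$

*Proof.* Let $m\ge2k$. Choose $t\in\{m-k,\ldots,m-1\}$ with the least value of $\Delta(t)$. Choose $u$ in the same range with $u\equiv t+2m\pmod k$. Take a main path $(0,m]$ and attach to it two side segments, $(k,t]$ and $(u,m]$. The number of nodes is $2m+t-k-u$, a multiple of $k$.

This tree is tiled. The first side segment can be completed to a multiple of $k$ by fewer than $k$ main nodes from levels $1,\ldots,k$. The second needs $k-m+u\le u-k$ main nodes, which we take from levels $k+1,\ldots,u$. The number of remaining main nodes is a multiple of $k$. But the excess is
$$2\Delta(m)+\Delta(t)-\Delta(u)-\Delta(k)<0,$$
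contrary to (1). So every rational in $(0,1/2]$ is a threshold, and hence so is every real in this interval.

Now let $k=n\ge2$ and $m=2n-1$. Attach $n$ segments $(k,m]$ to one segment $(0,k]$. Each forms a chain together with one of the first $k$ nodes, so the tree is tiled. Its excess is $n\Delta(m)-(n-1)\Delta(k)<0$, again contrary to (1). $\diamond$

Between $1/2$ and $3/5$ we use a colouring that reacts to the hypotheses of $M$.

**Theorem 13.** *For a separable measure, every real number in $(0,3/5]$ is a threshold of $FIN^{\mu0}$.* $\diamond$

*Proof.* By Theorem 12 it suffices to treat rationals $p=k/m\in(1/2,3/5)$. Put $d=m-k$ and $g=2k-m$. Then $k=d+g$, $g\ge1$ and $k>3g$. Write
$$k=(n+1)g+v,\qquad 1\le v\le g,\quad n\ge2 .$$
We describe the rule when its first clause does not apply, so that (1) and (2) hold. Fix a segment $(0,k]$ and call it the *trunk*.

*The parameters.* Attach to the trunk $n-1$ segments $(k,m]$ and one segment $(k,2d-v]$. Each of the former needs $g$ trunk nodes to form a chain, and the latter needs $2g+v$. So this tree is tiled. Its excess is $\Delta(2d-v)+(n-1)(\Delta(m)-\Delta(k))$. Hence
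$$\Delta(2d-v)>0.\tag{3}$$

Choose $u\in\{0,\ldots,v\}$ with the greatest value of $\Delta(2d-u)$. Put
$$y_0=g+v,\qquad y_1=y_0+u,\qquad y_{i+1}=y_i+v\quad(i\ge1),$$
and stop at the first $r\ge1$ with $y_r\ge2g$. Then $2g\le y_r\le2g+v\le d$. Define
$$s_i=2d-(y_i-y_{i-1})\quad(1\le i\le r),\qquad \tau_i=\frac{y_i}{m}-\sum_{j=1}^{i}\Delta(s_j)\quad(0\le i\le r).$$

*The tree.* We now attach to the trunk the following segments, with permanent colours. They fit into $T$, since $n+r+1\le3k$.

- For each $a\in\{2,\ldots,n+1\}$, take a segment $(k,m]$ of colour $a$. Its path and colour form the task $C_a$.
- For $1\le i\le r$, take a *middle segment* $(k,s_i]$. Give $d-y_i$ of its nodes colour $1$ and the other $y_{i-1}-g$ colour $2$. Continue it by two segments $(s_i,m]$, of colours $1$ and $2$. Their paths and colours form the tasks $A_{i-1}$ and $B_i$, respectively.
- Take a segment $(k,2k-y_r]$ of colour $1$. Its path and colour form the task $A_r$.

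Only the colours of the trunk vary with time. They are determined by a *state* $i\in\{0,\ldots,r\}$. In state $i$, the first $y_i$ trunk nodes have colour $1$. If $i\ge1$, the others have colour $2$. If $i=0$, the other $ng$ nodes are divided equally among the colours $2,\ldots,n+1$.

For $1\le i\le r$ we have
$$y_{i-1}+(d-y_i)+(m-s_i)=k=(k-y_i)+(y_{i-1}-g)+(m-s_i).$$
Counting nodes therefore gives three facts:

- $A_i$ is valid if the state is almost always at least $i$;
- $B_i$ is valid if the state is almost always $i$;
- all $C_a$ are valid if the state is almost always $0$.

*The rule.* Let $Q$ witness separability. Call a program $h$ *tied* if the index of $\{x\mid\varphi_h(x)\downarrow\ne2\}$, computed from $h$ in a fixed way, belongs to $Q$. This is a $\Sigma_2$ property. Every program in $K_1$ is tied, and no program in $K_a$ with $a\ne1$ is tied.

The *weight* of a set $Y$ of programs on a set of nodes is the sum of $\lambda_w(Y)$ over those nodes. A *candidate* for $A_i$ is a finite set of programs of weight greater than $p$ on the path of $A_i$. Candidates exist, since $H(k)>p$. A *certificate* is a candidate all of whose members are tied.

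For each $i$, search in the limit for a certificate among the candidates for $A_i$. The state at time $x$ is the least $i$ whose candidate at stage $x$ has weight greater than $\tau_i$ on the trunk.

The index $r$ always qualifies. Indeed, every candidate for $A_r$ has trunk weight greater than
$$p-\bigl(H(2k-y_r)-H(k)\bigr)=\frac{y_r}{m}-\Delta(2k-y_r)+\Delta(k).$$
Since $2k-y_r=2d-(y_r-2g)$, the choice of $u$ gives $\Delta(2k-y_r)\le\Delta(s_1)$. By (3), $\Delta(s_j)>0$ for $j\ge2$. With (2), this shows that the displayed number exceeds $\tau_r$.

*The contradiction.* Let $i$ be the least index whose search does not stabilize on a certificate of trunk weight at most $\tau_i$. The state is almost always at least $i$, so $A_i$ is valid. Its score exceeds $p$, so it has a certificate. Its search therefore stabilizes on a certificate $Y_i$, whose trunk weight must exceed $\tau_i$. Hence the state is almost always exactly $i$.

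Suppose that $i=0$. All $n$ tasks $C_a$ are valid, and $Y_0$ contributes nothing to their scores. The sum of these scores is less than
$$H(k)-\frac{y_0}{m}+n\bigl(H(m)-H(k)\bigr)=np+n\Delta(m)-(n-1)\Delta(k)<np,$$
which is impossible.

Suppose that $i\ge1$. Then $A_{i-1}$ has a certificate $Y_{i-1}$ of trunk weight at most $\tau_{i-1}$. Its weight on the $i$-th middle segment is therefore greater than
$$p-\tau_{i-1}-\bigl(H(m)-H(s_i)\bigr).$$
The path of $B_i$ has mass $H(m)$ and contains both this segment and the trunk. Neither $Y_{i-1}$ nor $Y_i$ contributes to its score. So that score is less than
$$\begin{aligned}
H(m)-\tau_i-\bigl(p-\tau_{i-1}-H(m)+H(s_i)\bigr)
&\le 2-p-\frac{y_i-y_{i-1}+s_i}{m}\\
&=2-p-\frac{2d}{m}=p .
\end{aligned}$$
But $B_i$ is valid, a contradiction. $\diamond$

## Conclusions

Testability characterizes the measures for which limit identification obeys Pitt's law. For all these measures we have also determined the hierarchy of finite identification on the whole interval $(0,1]$, and it does not depend on the measure.

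For measures that are not testable we have found thresholds but have not given a complete list. For finite identification, our results leave only the interval $(3/5,2/3)$ undecided when the measure is separable, as density is. We do not know whether separability is needed in Theorem 13.

## References

1. A. Ambainis. Probabilistic inductive inference: a survey. *Theoretical Computer Science*, 264:155–167, 2001.
2. A. Ambainis. Probabilistic and team PFIN-type learning: general properties. *Journal of Computer and System Sciences*, 74:457–489, 2008.
3. L. Blum and M. Blum. Toward a mathematical theory of inductive inference. *Information and Control*, 28:125–155, 1975.
4. J. Case and C. Smith. Comparison of identification criteria for machine inductive inference. *Theoretical Computer Science*, 25:193–220, 1983.
5. V. Cipriani, M. Ritter, and L. San Mauro. The tolerant learning hierarchy for c.e. sets. arXiv:2607.06694, 2026.
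6. R. Daley and B. Kalyanasundaram. FINite learning capabilities and their limits. In *Proceedings of COLT'97*, pages 81–89, 1997.
7. R. Daley, B. Kalyanasundaram, and M. Velauthapillai. Capabilities of fallible FINite learning. In *Proceedings of COLT'93*, pages 199–208, 1993.
8. R. Daley, B. Kalyanasundaram, and M. Velauthapillai. Breaking the probability 1/2 barrier in FIN-type learning. *Journal of Computer and System Sciences*, 50:574–599, 1995.
9. R. Freivalds. Finite identification of general recursive functions by probabilistic strategies. In *Proceedings of FCT'79*, pages 138–145, 1979.
10. R. Freivalds and J. Vīksna. Inductive inference up to immune sets. In *Proceedings of AII'89*, LNCS 397, pages 138–147, 1989.
11. C. Jockusch and P. Schupp. Generic computability, Turing degrees, and asymptotic density. *Journal of the London Mathematical Society*, 85:472–490, 2012.
12. M. Kummer. The strength of noninclusions for teams of finite learners. In *Proceedings of COLT'94*, 1994.
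13. L. Pitt. Probabilistic inductive inference. *Journal of the ACM*, 36:383–433, 1989.
14. J. Royer. Inductive inference of approximations. *Information and Control*, 70:156–178, 1986.
15. J. Vīksna. Probabilistic limit identification up to "small" sets. In *Proceedings of ALT'96*, LNCS 1160, 1996.
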